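# Exact Bayesian Learning over a Network at the Optimal Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Langevin samplers are biased, and their traffic grows in proportion to the number of samples. We show that neither is necessary. On any connected network of $n$ agents with a common random seed, every agent can output $T$ independent, exactly distributed posterior samples with communication sublinear in $T$. We determine the optimal cost up to logarithmic factors. For fixed data with Lipschitz gradients in dimension $d$, it is $nT^{d/(d+4)}$ bits. When an observation reaches one agent at every tick and each sample must follow the current posterior of a smooth model, it is $n\sqrt T$ messages for statistical data and $nT^{2/3}$ for arbitrary data. One randomized event-triggered protocol attains both streaming rates, whereas periodic and deterministic threshold rules need order $nT$ messages.

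**Key words:** distributed Bayesian learning, exact sampling, event-triggered communication, communication complexity

## 1 Introduction

Networked agents often need samples from the posterior given all of their data, although each sees only its own part and transmissions are costly. Bhar, Bai, George and Busart [1] combined Langevin dynamics, pairwise gossip and event-triggering for this purpose. Their guarantee leaves a constant bias, and the saving from event-triggering is measured in experiments rather than proved. We ask for the limit of this trade-off. Can the bias be zero while the triggering frequency tends to zero, and how fast can that frequency fall?

To our knowledge, no existing distributed sampler achieves both. Decentralized and federated Markov chains [2–6] communicate again for each effectively independent sample, and the recent bounds in [6] concern one approximate sample. Monte Carlo fusion [7] is exact but pays for every sample. Transmitting a fitted model once [8] is cheap but approximate. For streaming data, event-triggered filters [9] and batched Thompson sampling [10] use an outdated posterior, and distributed counters [11] track a sum up to an error.

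We prove the following rates on every connected graph. The upper bounds are for exact sampling, and the lower bounds hold even when a constant total variation error is allowed.

| Setting | Optimal cost of $T$ samples, up to logarithms |
|---|---|
| Streaming statistical data | $n\sqrt T$ messages |
| Streaming arbitrary data | $nT^{2/3}$ messages |
| Streaming, with transmission times determined by the data | $nT$ messages |
| Fixed data | $nT^{d/(d+4)}$ bits |

The streaming result is the main one. At most ticks nothing is sent, yet every agent outputs an exact draw from a posterior that includes the observation just made elsewhere. The $n\sqrt T$ lower bound holds for each nondegenerate i.i.d. model in our class, even with messages of unlimited length. The gain over periodic communication is polynomial, in contrast with the constant factor in the classical control comparison [12].

Several ingredients are borrowed. Sending a sample by means of shared randomness is channel simulation [13,14]. The closest precedent for our fixed-data result is [15], which obtains a sublinear cost for one sender and a finite alphabet. The exponent $d/(d+4)$ is the familiar redundancy exponent of smooth densities [16].

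The streaming protocol uses reflection coupling [17], as in speculative sampling [18], together with the dyadic sums of continual counting [19] and a Taylor squeeze similar to [20]. Randomized triggers appear in [21], and convexity is used for distributed threshold monitoring in [22]. Our triggering mechanism reproduces exactly a randomized trigger that depends on a network-wide sum, usually without computing that sum.

Section 2 sets up the problem and Section 3 gives the protocols. Section 4 contains the theorems and proofs, followed by a discussion in Section 5 and conclusions in Section 6. Auxiliary lemmas are in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean norm, $x_+=\max(x,0)$, and $n,T\ge2$. A density has Poincaré constant at most $P$ if $\operatorname{Var}F\le P\,\mathbb E|\nabla F|^2$ for all smooth $F$. The number $A\ge2$ is a known bound on the model constants, and $\gamma=A^{-1/2}$. The letters $C$ and $D$ denote quantities that may change from line to line, with $C$ and $\log D$ bounded by polynomials in $d$ and $A$.

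## 2 Preliminaries

### 2.1 Bayesian inference framework

With *fixed data*, agent $i$ holds an energy $E_i:\mathbb R^d\to\mathbb R$, its negative log-likelihood plus its share of the negative log-prior. The posterior is $p^*\propto e^{-E}$, where $E=\sum_iE_i$.

With *streaming data*, one agent $i_t$ makes an observation at each tick $t=1,2,\dots$, and the others are not told who it is. Let $f_t$ be the negative log-likelihood of this observation, with the prior included in $f_1$. The current posterior and its mean are
$$p_t\propto e^{-V_t},\qquad V_t=f_1+\dots+f_t,\qquad \bar w_t=\int w\,p_t(w)\,dw .$$
The pair $(i_t,f_t)$ may depend on earlier observations, earlier output samples and external randomness. It may not otherwise depend on the protocol's random numbers.

The *centralized sampler* outputs $w_t$ with conditional law $p_t$, given the stream up to $t$ and $w_1,\dots,w_{t-1}$. For fixed data it outputs i.i.d. draws from $p^*$. A protocol is *exact* if all agents output one common sequence with this law.

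The lower bounds use data that do not depend on the samples. There we call a protocol *$\varepsilon$-accurate* if, for each agent, the joint law of the data and that agent's first $T$ outputs is within total variation distance $\varepsilon$ of the centralized law.

### 2.2 Communication model

The agents know a connected undirected graph and the tick count, and they share a random seed. A message is one transmission over one edge. Each tick has three phases. Within a phase, messages travel in arbitrary order and all arrive before the phase ends. The receiver sees the content, sender and phase of each message. For streams, delivery within the tick is unavoidable, because the law of $w_t$ depends on $f_t$.

The vertices of a connected graph can be ordered so that consecutive vertices are at distance at most three [23]. We label the agents in this order. A *network sum*, after which everyone knows the sum of the agents' numbers or vectors, then takes $O(n)$ messages. A sum over an interval $S$ of labels takes $O(|S|)$ messages.

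### 2.3 Sampling tools

**Reflection [17].** Let $\xi\sim\mathcal N(0,I)$ and $a\in\mathbb R^d$, and put
$$\Psi_\xi(a)=\big(\tfrac12|a|^2-a^\top\xi\big)_+ .\tag{1}$$
Keep $\xi$ with probability $e^{-\Psi_\xi(a)}$, and otherwise replace it by
$$\xi'=\xi+\big(1-2a^\top\xi/|a|^2\big)a .\tag{2}$$
The result has law $\mathcal N(a,I)$. Indeed, if $\varphi_a$ denotes that density, the kept part has density $\min(\varphi_0,\varphi_a)$. The reflection (2) exchanges $\varphi_0$ and $\varphi_a$, so the replaced part has density $(\varphi_a-\varphi_0)_+$.

**Index coding [14].** Suppose the seed supplies i.i.d. draws $Z_1,Z_2,\dots$ from $Q$. An agent that knows $P\ll Q$ can choose an index $\kappa$ with $Z_\kappa\sim P$ and $\mathbb E\log\kappa\le \mathrm{KL}(P\|Q)+2$. Announcing $\kappa$ takes $O(1+\mathrm{KL}(P\|Q))$ bits in expectation.

## 3 Exact Sampling with Event-triggering

### 3.1 Event-triggering mechanism

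Suppose agent $i$ holds $a_i\in\mathbb R^d$ and everyone knows a convex function $\Psi\ge0$. We want a trigger that fires with probability exactly $1-e^{-\Psi(a)}$, where $a=\sum_ia_i$ is known to nobody.

Halve $\{1,\dots,n\}$ recursively, as evenly as possible, down to singletons. For each resulting interval $S$, set
$$a_S=\sum_{i\in S}a_i,\qquad \lambda_S=\frac{|S|}{n}\,\Psi\Big(\frac{n}{|S|}a_S\Big).$$
If $S$ has halves $S'$ and $S''$, convexity gives $\lambda_S\le\lambda_{S'}+\lambda_{S''}$.

A singleton fires with probability $1-e^{-\lambda_S}$. An interval that fires notifies the first agent of its parent interval. On its first notification, a parent $S$ collects $a_{S'}$ and $a_{S''}$ and fires with probability
$$\frac{1-e^{-\lambda_S}}{1-e^{-\lambda_{S'}-\lambda_{S''}}}.$$
All these coins are independent. If the full interval fires, it broadcasts $a$.

The two halves fire independently, so by induction every $S$ fires with probability $1-e^{-\lambda_S}$. For the full interval this is the required probability. A parent is at most three times as large as its child, so a firing of $S$ causes $O(|S|)$ messages. Therefore
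$$\mathbb E[\text{messages}]=O\Big(\sum_S|S|\min(1,\lambda_S)\Big).\tag{3}$$

### 3.2 Protocol for streaming data

Ticks before a fixed $s_0$ are handled by ordinary rejection sampling (Lemma 3). From $s_0$ on, time is cut into frames. A frame starting at tick $s$ has length $b=2^J$, where $J=\lfloor\log_2\sqrt s\rfloor$, and a public anchor $\theta\in\mathbb R^d$. For $t\ge s$ define
$$H=\nabla^2V_s(\theta),\qquad m_t=\theta-H^{-1}\nabla V_t(\theta),\qquad q_t=\mathcal N(m_t,H^{-1}),\tag{4}$$
$$r_t(w)=V_t(w)-V_t(\theta)-\nabla V_t(\theta)^\top(w-\theta)-\tfrac12(w-\theta)^\top H(w-\theta).$$
Then $p_t\propto q_te^{-r_t}$. Tick $t=s+u$, with $0\le u<b$, proceeds as follows.

**Phase 1: synchronization, only when $u=0$.** The network computes the anchor, which is the value of $m_s$ from the previous frame. The first anchor comes from Lemma 3. It then computes the new $H$ and $m_s$. This takes $O(d)$ network sums of vectors.

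**Phase 2: Gaussian proposal.** The seed supplies independent standard Gaussian vectors $\xi_{j,k}$ for $0\le j<J$ and $0\le k<b$. If $u\ge1$, let $2^j$ be the largest power of two dividing $u$, and define the integer windows
$$I_u^-=(u-2^j,u],\qquad I_u^+=[u,u+2^j).$$
The observations in $I_u^-$ are used to correct the noise reserved for $I_u^+$. Agent $i$ forms
$$G_i=\sum_{k\in I_u^-:\ i_{s+k}=i}\nabla f_{s+k}(\theta),\qquad a_i=-\sqrt{J2^j}\,H^{-1/2}G_i,\qquad \xi=2^{-j/2}\sum_{k\in I_u^+}\xi_{j,k}.$$
The network runs the trigger of Section 3.1 with the convex function $\Psi_\xi$ from (1). If it fires, everyone computes $\xi'$ from (2) and adds $2^{-j/2}(\xi'-\xi)$ to $\xi_{j,k}$ for each $k\in I_u^+$.

In all cases, including $u=0$, the proposal is
$$z_t=m_s+(JH)^{-1/2}\sum_{l=0}^{J-1}\xi_{l,u}.\tag{5}$$

**Phase 3: correction to the posterior.** Put
$$R=C_1\log s,\qquad \eta=2AR^3/\sqrt s,\qquad \mathcal B=\{w:|w-\theta|\le R/\sqrt s\},$$
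and let $g$ be the probability density proportional to $e^{-\gamma\sqrt s|w-\theta|/2}$. The following trial is repeated, with a shared uniform variable $U$ and shared draws, until it accepts a point. That point is $w_t$.

- With probability $1-\eta$, take $z\sim q_t$. Accept if $z\in\mathcal B$ and $U\le e^{-\eta-r_t(z)}$.
- With probability $\eta$, take $z\sim g$. Accept if $z\notin\mathcal B$ and $U\le(1-\eta)e^{-\eta}q_t(z)e^{-r_t(z)}/(\eta g(z))$.

The first trial uses $z_t$ as its Gaussian draw. If it takes the first branch with $z_t\in\mathcal B$ and $U\le e^{-2\eta}$, everyone accepts without communicating. Otherwise, network sums give $V_t(\theta)$, $\nabla V_t(\theta)$ and one value $V_t(z)$ per trial.

### 3.3 Protocol for fixed data

Here let $\eta=T^{-2/(d+4)}$, $b=\lfloor\eta^{-2}\rfloor$ and $h=\sqrt{\eta/(Ad)}$. Let $\mathcal Q=[-R,R]^d$, where $R$ is $C_1\log T$ rounded up to a multiple of $h$. Lemma 1 gives a public lower bound $\underline E(w)=\gamma|w|-C\le E(w)$.

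**Surrogate.** Agent $i$ evaluates $E_i$ on the grid of mesh $h$ in $\mathcal Q$ and rounds the values to multiples of $\eta/n$. Let $\hat E_i$ be their multilinear interpolant. The network sums the rounded values. Let $\nu$ be the probability density proportional to $e^{-\sum_i\hat E_i}$ on $\mathcal Q$ and to $e^{-\underline E}$ elsewhere. For a batch $z=(z_1,\dots,z_b)$, agent $i$ can evaluate
$$\ell_i(z)=n\sum_{k=1}^b\big(\Delta_i(z_k)-\mathbb E_\nu\Delta_i\big),\qquad \Delta_i=(E_i-\hat E_i)\mathbf 1_{\mathcal Q}.$$
Write $M_i=\mathbb E_{\nu^{\otimes b}}e^{-\ell_i}$.

**Batch trial.** The seed selects an agent $i$ uniformly. With probability $1-M_i/2$, it announces failure. Otherwise it announces, by index coding, a batch $z$ with law $P_i=\nu^{\otimes b}e^{-\ell_i}/M_i$. The network accepts the batch with probability
$$\frac{\exp\big(-\frac1n\sum_j\ell_j(z)\big)}{\frac1n\sum_je^{-\ell_j(z)}},\tag{6}$$
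which is at most one by the arithmetic–geometric mean inequality.

**Output.** Points of an accepted batch that lie in $\mathcal Q$ are output. A point $w\notin\mathcal Q$ is output with probability $e^{\underline E(w)-E(w)}$. Trials continue until $T$ points have been output.

This protocol uses no clock. It therefore also runs under arbitrary finite delays, including the gossip schedule of [1], where each message waits until its edge is activated.

## 4 Results

### 4.1 Assumptions and Conditions

**Assumption 1 (streams).** Almost surely, for every $t$, the maps $\nabla f_t$ and $\nabla^2f_t$ are $A$-Lipschitz, $|\nabla f_t(0)|\le A$, $|\bar w_t|\le A$, and $p_t$ has Poincaré constant at most $A/t$.

**Assumption 2 (statistical streams).** There is a point $w^\circ$ with $\mathbb E|\bar w_t-w^\circ|^2\le A/t$. For $t\ge2$, the vector $\nabla f_t(w^\circ)$ has mean zero given $i_t$ and all earlier observations and samples.

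Neither assumption requires convexity. Both hold for a suitable $A$ if, for example, the $f_t$ are i.i.d., independent of the observers, uniformly strongly convex, and satisfy the stated derivative bounds.

**Assumption 3 (fixed data).** Each $\nabla E_i$ is $(A/n)$-Lipschitz, $E_i(0)=0$ and $|\nabla E_i(0)|\le A$. The posterior $p^*$ has Poincaré constant at most $A$ and mean of norm at most $A$.

The Lipschitz and log-Sobolev assumptions of [1] imply Assumption 3 for some $A$, after constants are subtracted from the energies.

**Condition 1.** First $C_1$, and then $s_0$, are chosen as sufficiently large polynomials in $d$ and $A$.

### 4.2 Analysis for streaming data

**Theorem 1.** *Under Assumption 1 and Condition 1, the protocol of Section 3.2 is exact. Each message contains at most $d$ real numbers and a header. The expected number of messages in the first $T$ ticks is at most*
$$Dn+Cn\log n\cdot T^{2/3}(\log T)^{1/3}.$$
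*If Assumption 2 also holds, it is at most*
$$Dn+Cn\log n\cdot\sqrt T\,(\log T)^3 .$$

**Proof.** *Step 1: anchors.* Every anchor satisfies $|\theta-\bar w_s|\le s^{-1/2}$. Lemma 3 gives this for the first frame. If it holds for one frame, Lemma 2 with $K=1$ gives
$$|m_{s+b}-\bar w_{s+b}|\le C/s\le(s+b)^{-1/2},$$
so it holds for the next. Thus Lemma 2 applies in every frame.

*Step 2: the proposal has law $q_t$.* Consider the trigger at offset $u$, with scale $2^j$. The vectors $\xi_{j,k}$, $k\in I_u^+$, have not been used before, so they are independent of the past and of the $a_i$. Their normalized sum $\xi$ is independent of their deviations from their average.

By Sections 2.3 and 3.1, the trigger changes the law of $\xi$ to $\mathcal N(a,I)$ and leaves the deviations unchanged. Conditionally on the past, the corrected vectors are therefore independent Gaussians with covariance $I$ and mean
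$$2^{-j/2}a=-\sqrt J\,H^{-1/2}\sum_{k\in I_u^-}\nabla f_{s+k}(\theta).$$
For fixed $j$ the windows $I_u^+$ are disjoint, so no vector is treated twice. Let $\zeta_{j,k}$ be the corrected vector minus this mean. For vectors in no window, put $\zeta_{j,k}=\xi_{j,k}$.

The offsets $v$ with $u\in I_v^+$ are obtained by choosing a binary digit of $u$ equal to one and clearing all lower digits. The corresponding windows $I_v^-$ partition $(0,u]$. Hence (4) and (5) give
$$z_t=m_t+(JH)^{-1/2}\sum_j\zeta_{j,u}.$$

The stream and outputs thus depend on the Phase 2 randomness only through the $\zeta$'s. Each block of $\zeta$'s is standard Gaussian conditionally on everything preceding its creation. Replacing the blocks by fresh standard Gaussians therefore leaves the joint law of the stream, proposals and outputs unchanged. After this replacement, the $\zeta_{j,u}$ affect nothing before tick $s+u$. So $z_t\sim q_t$, conditionally on the stream up to $t$ and on earlier outputs.

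*Step 3: the output has law $p_t$.* Lemmas 1 and 2 give
$$p_t(w)\le Ds^{d/2}e^{-\gamma\sqrt s|w-\theta|},\qquad g(w)\ge D^{-1}s^{d/2}e^{-\gamma\sqrt s|w-\theta|/2}.$$
Also $|m_t-\theta|\le C/\sqrt s$ and $H^{-1}\preceq(2A/s)I$. For $C_1$ large it follows that
$$p_t\le g/s\ \text{ on }\mathcal B^c,\qquad q_t(\mathcal B^c)\le1/s .$$
By (10), $|r_t|\le\eta$ on $\mathcal B$. For $s_0$ large, $s^{-1/2}\le\eta\le1/10$.

Write $q_te^{-r_t}=Zp_t$. Integrating over $\mathcal B$ shows that $1/2\le Z\le2$. The first acceptance threshold is at most one on $\mathcal B$. The second is at most $2/(s\eta)\le1$ on $\mathcal B^c$. An accepted point therefore has subdensity $(1-\eta)e^{-\eta}Zp_t$ on all of $\mathbb R^d$. So a trial succeeds with probability at least $1/3$, and the output has law $p_t$.

Silent acceptance agrees with the full test because $r_t\le\eta$ on $\mathcal B$. This proves exactness. Silent acceptance fails with probability at most $\eta+1/s+2\eta\le4\eta$. Phase 3 thus costs at most $Cn(\log s)^3/\sqrt s$ messages per tick in expectation.

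*Step 4: cost of one trigger.* We have
$$\lambda_S\le \frac{n|a_S|^2}{2|S|}+|a_S^\top\xi| .$$
Fix one of the $O(\log n)$ depths of the hierarchy. Its intervals are disjoint. Let $\alpha^2=\sum_S|a_S|^2$, summed over these intervals. Their contribution to the sum in (3) is at most $n$. Its expectation over $\xi$ is also at most $n(\alpha^2/2+\alpha)$, and hence at most $2n\min(1,\alpha)$.

With $G_S=\sum_{i\in S}G_i$, Lemma 2 gives
$$\alpha^2\le\frac{2AJ2^j}{s}\sum_S|G_S|^2 .$$
Since $|\nabla f_t(\theta)|\le C$, we always have $\sum_S|G_S|^2\le C4^j$, and so
$$\alpha^2\le CJ8^j/s.\tag{7}$$

Under Assumption 2, split $\nabla f_t(\theta)$ into $\nabla f_t(w^\circ)$ and a remainder of norm at most $A|\theta-w^\circ|$. The terms $\mathbf 1\{i_t\in S\}\nabla f_t(w^\circ)$ are bounded martingale differences, and each tick contributes to at most one $S$. Therefore
$$\mathbb E\sum_S|G_S|^2\le C2^j+C4^j\,\mathbb E|\theta-w^\circ|^2\le C2^j,\qquad\text{so}\qquad \mathbb E\alpha^2\le CJ4^j/s.\tag{8}$$

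*Step 5: total cost.* A frame has $b/2^{j+1}$ triggers at scale $2^j$. By (7), their expected cost per tick is at most
$$Cn\log n\sum_{j<J}2^{-j}\min\big(1,\sqrt{J8^j/s}\big)\le Cn\log n\,(J/s)^{1/3}.$$
The inequality follows by splitting the sum at $8^j=s/J$. Under Assumption 2, (8) gives instead $Cn\log n\,J^{3/2}/\sqrt s$.

Phase 1 costs $Cn/\sqrt s$ per tick, and the start-up costs $Dn$. Adding Phase 3 and summing over frames proves both bounds. ∎

### 4.3 Lower bounds for streaming data

Fix a unit vector $e$. The *location model* has $f_t(w)=\frac12|w-x_te|^2$ with $x_t\in[-1,1]$, and every observation goes to agent 1. Its posterior is $\mathcal N\big(t^{-1}\sum_{k\le t}x_ke,\ I/t\big)$, so Assumption 1 holds.

**Theorem 2.** *The following hold on every graph, for messages of unlimited length and all sufficiently large $T$. The constants and the threshold on $T$ do not depend on $n$ or the graph.*

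*(a) Take any stream satisfying Assumptions 1 and 2 in which $f_2,f_3,\dots$ are i.i.d. and independent of $f_1$, the observers are independent of the data and i.i.d. uniform, and $\nabla f_2(w^\circ)$ is not almost surely zero. Every $\frac12$-accurate protocol sends at least $cn\sqrt T$ messages in expectation, where $c>0$ depends on the model.*

*(b) There is a random stream in the location model on which every $\frac12$-accurate protocol sends at least $cnT^{2/3}$ messages in expectation, where $c>0$ is absolute.*

*(c) Take i.i.d. uniform $x_t$ in the location model. Suppose the ticks at which each agent receives messages are deterministic functions of the stream. For an absolute $\varepsilon_0>0$, every such $\varepsilon_0$-accurate protocol sends at least $(n-1)T/4$ messages in expectation.*

**Proof.** Fix a deterministic delivery order and an agent $i$, with $i\ne1$ in (b) and (c). Write $w_t$ for its outputs.

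For (a) and (b), take at least $T/(4b)$ disjoint periods $(s,s+b]$ inside $(T/2,T]$. For each period we construct a statistic $X$ of the stream and the outputs. Let $X'$ be the same statistic computed from the outputs that agent $i$ would give if it received nothing during the period. We find $\delta$ such that
$$\mathbb P_{\rm central}(|X|\le\delta)\ge0.9,\qquad \mathbb P_{\rm protocol}(|X'|\le\delta)\le0.1 .\tag{9}$$
Accuracy gives $\mathbb P_{\rm protocol}(|X|\le\delta)\ge0.4$. Since $X=X'$ unless a message arrives, agent $i$ receives a message in the period with probability at least $0.3$. Summing over periods and agents gives at least $0.3(n-1)T/(4b)$ messages.

*(a)* Choose a unit vector $e$ with $\sigma^2=\operatorname{Var}(e^\top\nabla f_2(w^\circ))>0$. Let $b=\lceil K\sqrt T\rceil$, with $K\ge1$ fixed below. Put $\theta=\bar w_s$, $H=\nabla^2V_s(\theta)$ and
$$X=\frac1b\sum_{t=s+1}^{s+b}e^\top H(w_t-\bar w_t),\qquad \delta=\sqrt{10A^3T/b}.$$
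Under the centralized law, given the stream, the summands are independent and centered, with variance at most $A^3T$. Chebyshev's inequality gives the first part of (9).

For the second part, condition on the protocol's random numbers, the stream up to $s$, the observers in the period, and agent $i$'s observations in the period. This fixes $H$ and the outputs used in $X'$. Lemma 2, with parameter $2K$, gives $H(\bar w_t-\theta)=-\nabla V_t(\theta)+O(1)$. Hence
$$X'=X_0+\sum_{\substack{s<k\le s+b\\ i_k\ne i}}\frac{s+b+1-k}{b}\,e^\top\nabla f_k(w^\circ)+\mathrm{Err},$$
where $X_0$ is fixed by the conditioning and $|\mathrm{Err}|\le O(1)+Ab|\theta-w^\circ|$.

Assumption 2 gives $\mathbb E|\mathrm{Err}|=O(1)$. Since $\delta\to\infty$, we have $\mathbb P(|\mathrm{Err}|>\delta)=o(1)$.

The squared weights in the sum add up to at least $b/6$ in expectation, and to at least $b/10$ with probability $1-o(1)$. On that event, the sum has conditionally independent bounded terms and variance at least $\sigma^2b/10$. By the Berry–Esseen theorem, it lies in any given interval of length $4\delta$ with probability at most
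$$\frac{4\delta}{\sigma\sqrt{2\pi b/10}}+o(1)\le\frac{16A^{3/2}}{\sigma K}+o(1).$$
Taking $K$ large proves (9).

*(b)* Let $b=\lceil16T^{1/3}\rceil$. Throughout each period let $x_t$ equal one fresh uniform variable $x\in[-1,1]$, and let $x_t=0$ outside the periods. Put
$$X=\frac1b\sum_{t=s+1}^{s+b}t\,e^\top(w_t-\bar w_t),\qquad \delta=\sqrt{10T/b}.$$
The centralized variance of $X$ is at most $T/b$. Moreover, $X'=X_0-x(b+1)/2$ with $X_0$ independent of $x$. So $\mathbb P(|X'|\le\delta)\le2\delta/b\le0.1$, which proves (9).

*(c)* Let $N_t$ be the event that agent $i$ receives nothing at tick $t$. It is determined by $x_1,\dots,x_t$. Put $\beta_t=\mathbb P(N_t\mid x_{<t})$ and
$$y_t=\mathbf 1_{N_t}\big(x_t-\mathbb E[x_t\mid x_{<t},N_t]\big),\qquad Y=\sum_{T/2<t\le T}y_t\,\operatorname{sign}\Big(t\,e^\top w_t-\sum_{k<t}x_k\Big).$$
Under the protocol, the output on $N_t$ is a function of $x_{<t}$ and the random numbers. The terms of $Y$ are then bounded martingale differences, so $\mathbb EY=0$ and $\mathbb EY^2=O(T)$.

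Under the centralized law, the sign has conditional mean $2\Phi(x_t/\sqrt t)-1$, where $\Phi$ is the standard normal distribution function. This mean is at most $t^{-1/2}$ in absolute value, so again $\mathbb EY^2=O(T)$. Its slope in $x_t$ is at least $0.4/\sqrt T$.

A uniform variable on a set of measure $2\beta_t$ has variance at least $\beta_t^2/3$. Therefore
$$\mathbb E_{\rm central}Y\ge\frac{0.4}{3\sqrt T}\sum_{T/2<t\le T}\mathbb E\beta_t^3 .$$
Suppose agent $i$ receives fewer than $T/4$ messages in expectation. Then the average of $\mathbb E\beta_t$ is at least $1/2$, and Jensen's inequality gives $\mathbb E_{\rm central}Y\ge\sqrt T/120$.

For any two laws, Cauchy–Schwarz gives
$$|\mathbb E_PY-\mathbb E_QY|^2\le2\,\mathrm{TV}(P,Q)\,(\mathbb E_PY^2+\mathbb E_QY^2).$$
The total variation distance is thus bounded below by an absolute constant. Take $\varepsilon_0$ smaller than this constant and sum over $i\ne1$. ∎

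### 4.4 Analysis for fixed data

In this section messages are nonempty bit strings.

**Theorem 3.** *Under Assumption 3 and Condition 1, the protocol of Section 3.3 is exact and sends at most*
$$Dn\,T^{d/(d+4)}(\log T)^d\log(nT)$$
*bits in expectation. Conversely, on every graph and for large $T$, a protocol that is $\frac12$-accurate on all instances of Assumption 3 sends at least $c\,nT^{d/(d+4)}/\log(nT)$ bits in expectation on some instance. Here $c>0$ depends only on $d$.*

**Proof.** *Exactness.* The multilinear interpolant at $w$ is the expected value at a random grid corner whose mean is $w$. Its error before rounding is therefore at most $Adh^2/(8n)$, and so $|\Delta_i|\le\eta/n$. Hoeffding's lemma gives
$$\mathbb E_{\nu^{\otimes b}}e^{\lambda\ell_i}\le e^{\lambda^2b\eta^2/2}\le e^{\lambda^2/2}.$$
Hence $1\le M_i<2$, and $\mathrm{KL}(P_i\|\nu^{\otimes b})\le\log(\mathbb Ee^{-2\ell_i}/M_i^2)\le2$.

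Relative to $\nu^{\otimes b}$, an announced batch has subdensity $\frac1{2n}\sum_ie^{-\ell_i}$. By (6), an accepted batch has subdensity $\frac12\exp(-\frac1n\sum_i\ell_i)$. Its mass is at least $1/2$ by Jensen's inequality.

An accepted batch thus consists of $b$ independent draws from the density $\tilde p$ proportional to $e^{-E}$ on $\mathcal Q$ and to $e^{-\underline E}$ elsewhere. The output step is ordinary rejection sampling from $\tilde p$ to $p^*$.

*Cost.* The grid has at most $DT^{d/(d+4)}(\log T)^d$ points. Each needs a network sum of integers with $C\log(nT)$ bits. Each announcement costs $O(n)$ bits in expectation.

To decide (6) with finitely many bits, first subtract $\min_j\lfloor\ell_j\rfloor$ from every $\ell_j$. This leaves the ratio unchanged and puts its denominator in $[1/(3n),1]$. Since $|\ell_j|\le2T$, sums of numbers with $k+O(\log(nT))$ bits determine the ratio within $2^{-k}$. Increase $k$ until the comparison with a shared uniform variable is settled. Stage $k+1$ is needed with probability $O(2^{-k})$, so a decision costs $O(n\log(nT))$ bits in expectation.

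The same method tests a point $w\notin\mathcal Q$ with $Cn\log(n(2+|w|))$ bits. Lemma 1 gives $\tilde p(w)\le De^{-\gamma|w|}$. For $C_1$ large, each point is therefore retained with probability at least $1/2$, and its expected testing cost is at most $n\log(n)/T$.

The expected number of accepted batches needed is at most $2T/b+1\le4T^{d/(d+4)}+1$. Wald's identity gives the upper bound.

*Lower bound.* Constants in this part depend only on $d$. Fix a smooth, odd, nonzero $\psi$ supported in $(-\frac12,\frac12)^d$, with $\|\nabla^2\psi\|\le\frac14$. Divide $[0,1]^d$ into $m=h^{-d}$ cubes of side $h$ with centers $o_k$, and put $\psi_k(w)=\psi((w-o_k)/h)$. For $\sigma\in\{\pm1\}^m$ let
$$E_i(w)=\frac{|w|^2}{2n}+\frac{\mathbf 1\{i\le n/2\}}{\lfloor n/2\rfloor}\,h^2\sum_k\sigma_k\psi_k(w).$$
Each $\nabla E_i$ is $(2/n)$-Lipschitz and $\nabla^2E\succeq\frac34I$. The identity $\mathbb E\nabla E=0$ shows that the posterior mean is $O(h)$. So Assumption 3 holds with $A=2$ for small $h$.

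Since $\psi$ is odd, under $p^*$ the variable $-\sigma_k\psi_k(w)e^{|w|^2/2}$ has mean
$$\frac{h^d\int\psi\sinh(h^2\psi)}{\int e^{-E}}\ge ch^{d+2}.$$
Its second moment is $O(h^d)$. Thus $T$ independent samples determine each $\sigma_k$ with error probability $O(1/(Th^{d+4}))$. Choose $1/h=\lfloor cT^{1/(d+4)}\rfloor$ so that this is at most $0.01$.

By Markov's inequality, the centralized samples recover at least $0.9m$ signs with probability at least $0.9$. The outputs of any agent do so with probability at least $0.4$.

Take $\sigma$ uniform, fix $i>n/2$, and let $B$ be the expected number of bits that agent $i$ receives. With probability at least $0.3$, recovery succeeds and the agent receives at most $10B$ bits. Each bit is described by its value, sender, tick, phase and whether it ends a message. Given the random numbers, there are therefore at most $(12nT+1)^{10B}$ such histories.

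Each history yields one guess. A fixed guess matches $0.9m$ signs with probability at most $e^{-0.32m}$, by Hoeffding's inequality. Hence
$$0.3\le(12nT+1)^{10B}e^{-0.32m},$$
and $B\ge cm/\log(nT)$. Summing over $i>n/2$ finishes the proof. ∎

## 5 Discussions

For statistical streams, the number of messages per agent and tick decays like $t^{-1/2}$, up to logarithms, with no bias at any time. Both randomness and dependence on the data are needed for this rate. Theorem 2(c) excludes periodic schedules and deterministic thresholds on the data. A random schedule that ignores the data has the same cost on every stream. If it is exact on all streams in Assumption 1, Theorem 2(b) forces order $nT^{2/3}$ messages.

Independence of successive samples costs only logarithmic factors. In the model of Theorem 2(c), suppose we require only that each $w_t$ has law $p_t$ given the data. Let $\mu$ be the law, given $x_{<t}$, of what an agent $i\neq1$ would output on hearing nothing at tick $t$. It does not depend on $x_t$, so the agent must receive a message with probability at least $\mathbb E\,\mathrm{TV}(p_t,\mu)\ge c/\sqrt t$. This already sums to order $n\sqrt T$.

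The results have limits. Both protocols need a common seed, which [1] does not. The streaming protocol also needs a common clock, reliable delivery, Lipschitz Hessians and a posterior that contracts at the parametric rate. After start-up it uses only evaluations of local energies and their derivatives, linear algebra and elementary random draws. The fixed-data protocol is fully asynchronous, but it assumes exact local integration, and we do not bound its computation. Its saving is small in high dimension, which Theorem 3 shows is unavoidable under Lipschitz gradients alone.

## 6 Conclusions and future work

A network can reproduce the law of a centralized posterior sampler exactly while its communication rate tends to zero. We determined the best decay, up to logarithms, for fixed data, statistical streams and arbitrary streams on every connected graph. The sharp logarithmic factors, the optimal dependence on dimension for streams, and the rates without a common seed remain open. The work is theoretical, and the protocols have not been tested numerically.

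## References

1. K. Bhar, H. Bai, J. George, C. Busart. Asynchronous Bayesian learning over a network. arXiv:2211.08603.
2. A. Parayil, H. Bai, J. George, P. Gurram. A decentralized approach to Bayesian learning. arXiv:2007.06799.
3. K. Bhar, H. Bai, J. George, C. Busart. Asynchronous local computations in distributed Bayesian learning. arXiv:2311.03496.
4. W. U. Bajwa et al. DIGing–SGLD: Decentralized and scalable Langevin sampling over time-varying networks. arXiv:2511.12836.
5. M. Vono et al. QLSD: Quantised Langevin stochastic dynamics for Bayesian federated learning. arXiv:2106.00797.
6. J. Liang, L. Wang, G. Lin, Q. Song. Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.
7. H. Dai, M. Pollock, G. Roberts. Monte Carlo fusion. *J. Appl. Probab.*, 2019.
8. D. Mesquita, P. Blomstedt, S. Kaski. Embarrassingly parallel MCMC using deep invertible transformations. arXiv:1903.04556.
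9. G. Battistelli et al. Event-triggered distributed Bayes filter. arXiv:1902.09825.
10. A. Karbasi, V. Mirrokni, M. Shadravan. Parallelizing Thompson sampling. *NeurIPS*, 2021.
11. Z. Liu, B. Radunović, M. Vojnović. Continuous distributed counting for non-monotonic streams. *PODS*, 2012.
12. K. J. Åström, B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *CDC*, 2002.
13. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
14. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
15. S. Kobus et al. Universal sample coding. *NeurIPS*, 2024.
16. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
17. N. Bou-Rabee, A. Eberle, R. Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. *Ann. Appl. Probab.*, 2020.
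18. V. De Bortoli, A. Galashov, A. Gretton, A. Doucet. Accelerated diffusion models via speculative sampling. *ICML*, 2025.
19. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
20. R. Cornish et al. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.
21. D. Han et al. Stochastic event-triggered sensor schedule for remote state estimation. *IEEE Trans. Autom. Control*, 2015.
22. I. Sharfman, A. Schuster, D. Keren. A geometric approach to monitoring threshold functions over distributed data streams. *ACM Trans. Database Syst.*, 2007.
23. J. J. Karaganis. On the cube of a graph. *Canad. Math. Bull.*, 1968.
24. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## Appendix

**Lemma 1.** *Let $p\propto e^{-V}$ have mean $\bar w$ and Poincaré constant at most $A/\tau$, and let $\nabla V$ be $A\tau$-Lipschitz. Then $\operatorname{Cov}(p)\preceq(A/\tau)I$ and*
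$$p(w)\le D\tau^{d/2}e^{-\gamma\sqrt\tau|w-\bar w|}.$$
*If also $\tau=1$, $|\bar w|\le A$ and $V(0)=0$, then $V(w)\ge\gamma|w|-C$ and $\int e^{-V}\ge1/D$.*

**Proof.** Rescale so that $\tau=1$. The covariance bound is the Poincaré inequality for linear functions.

By [24, §4.4], a Poincaré constant $A$ implies $\mathbb P(F\ge\mathbb EF+x)\le3e^{-\gamma x}$ for every 1-Lipschitz $F$. Apply this to $F=|\cdot-\bar w|$, whose mean is at most $\sqrt{dA}$. The unit ball around $w$ then has probability at most $De^{-\gamma|w-\bar w|}$. Smoothness gives
$$p(w+v)+p(w-v)\ge2p(w)e^{-A|v|^2/2}.$$
Integrating over $|v|\le1$ proves the density bound.

For the last claim, average
$$-\log p(0)\le-\log p(x)-x^\top\nabla V(x)+\tfrac A2|x|^2$$
over $x\sim p$. The entropy is at most $\frac d2\log(2\pi eA)$, and $\mathbb E\,x^\top\nabla V(x)=d$. Thus $\log p(0)\ge-C$. Now use the density bound in $V(w)=\log p(0)-\log p(w)$ and $\int e^{-V}=1/p(0)$. ∎

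**Lemma 2.** *Suppose Assumption 1 holds and fix $K\ge1$. Let $s$ exceed a sufficiently large polynomial in $d,A,K$. If $|\theta-\bar w_s|\le s^{-1/2}$ and $s\le t\le s+K\sqrt s$, then the quantities in (4) satisfy*
$$\frac{s}{2A}I\preceq H\preceq AsI,\qquad|\bar w_t-\theta|\le\frac C{\sqrt s},\qquad|m_t-\bar w_t|\le\frac Cs,$$
*where $C$ may also depend on $K$. Moreover,*
$$|r_t(w)|\le As|w-\theta|^3+AK\sqrt s\,|w-\theta|^2 .\tag{10}$$

**Proof.** Write $\mathbb E_t$ for expectation under $p_t$. The tail bound in Lemma 1 justifies the integrations by parts below.

For a unit vector $e$, we have $\mathbb E_s[e^\top(w-\bar w_s)\,e^\top\nabla V_s]=1$. Cauchy–Schwarz and the covariance bound give
$$\mathbb E_s\,e^\top\nabla^2V_s\,e=\mathbb E_s(e^\top\nabla V_s)^2\ge s/A .$$
Also $\|H-\mathbb E_s\nabla^2V_s\|\le As\,\mathbb E_s|w-\theta|\le C\sqrt s$. This proves the lower bound on $H$. The upper bound follows from smoothness.

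For $k>s$, apply the Poincaré inequality of $p_k$ to $\sqrt{p_{k-1}/p_k}$:
$$1-\Big(\int\sqrt{p_kp_{k-1}}\Big)^2\le\frac A{4k}\,\mathbb E_{k-1}|\nabla f_k|^2\le\frac Ck .$$
Hence $\chi^2:=\int(\sqrt{p_k}-\sqrt{p_{k-1}})^2\le C/k$.

Let $\delta=|\bar w_k-\bar w_{k-1}|$, and let $o$ be the midpoint of these two means. Cauchy–Schwarz gives
$$\delta^2\le\Big(\int|w-o|\,|p_k-p_{k-1}|\Big)^2\le2\chi^2\int|w-o|^2(p_k+p_{k-1})\le\chi^2\Big(\frac Ck+\delta^2\Big).$$
Since $\chi^2\le1/2$, we get $\delta\le C/k$. Summing over $k$ proves the bound on $|\bar w_t-\theta|$. In particular, $\mathbb E_t|w-\theta|^2\le C/s$.

Finally, $r_t$ and its gradient vanish at $\theta$, and $\|\nabla^2r_t(w)\|\le As|w-\theta|+AK\sqrt s$. This gives (10) and $\mathbb E_t|\nabla r_t|\le C$. The identity
$$0=\mathbb E_t\nabla V_t=H(\bar w_t-m_t)+\mathbb E_t\nabla r_t$$
then gives $|m_t-\bar w_t|\le C/s$. ∎

**Lemma 3.** *Under Assumption 1 and Condition 1, an expected $D$ network sums suffice to produce exact samples at all ticks $t<s_0$, and a point $\theta$, determined by the stream, with $|\theta-\bar w_{s_0}|\le s_0^{-1/2}$.*

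**Proof.** For $t\le s_0$, apply Lemma 1 to $V=V_t-V_t(0)$, with $\tau=1$ and $As_0$ in place of $A$. It gives a public envelope $e^{-V(w)}\le e^{C-|w|/C}$, and $\int e^{-V}\ge1/D$. Rejection sampling from this envelope succeeds with probability at least $1/D$ and needs one network sum per trial.

The same bounds show that restricting $p_{s_0}$ to a centered cube of side $C$ changes its mean by at most $\frac12s_0^{-1/2}$. On that cube $V$ is $C$-Lipschitz. Riemann sums on a grid of mesh $1/C$, with a larger $C$, therefore give the restricted mean within $\frac12s_0^{-1/2}$. The grid has at most $D$ points, and each needs one network sum. ∎
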